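\documentclass[a4paper,abstracton]{scrartcl}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage[round]{natbib}
\usepackage{a4wide}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\allowdisplaybreaks

\newcommand{\X}{{\mathcal{X}}}
\newcommand{\cU}{{\mathcal{U}}}
\newcommand{\C}{{\mathcal{C}}}
\newcommand{\tr}{\intercal}
\newcommand{\conv}{\operatorname{conv}}

\title{Tight Guarantees for Scenario Reduction in One- and Two-Stage Robust Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Scenario reduction replaces the $N$ cost vectors of a robust optimization problem in dimension $n$ by $K$ representatives that are chosen without knowing the feasible solutions. Goerigk and Khosravi showed how to certify the quality of such a reduction, and that a guarantee of $\lceil N/K\rceil$ is always available for one-stage problems. We determine the best possible guarantee up to constant factors. For every $N$ and every $K$ that is polynomially bounded in $n$, it is
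\[ \Theta\left(\min\left\{\left\lceil \frac{N}{K}\right\rceil,\ \frac{n\log(2K)}{K}+\sqrt n\right\}\right), \]
and it is reached by a polynomial-time local search. In particular, the logarithm cannot be avoided, and $\Theta(\sqrt n\log n)$ scenarios are necessary and sufficient for the guarantee of order $\sqrt n$ that earlier constructions obtain with $n+1$ scenarios. For two-stage problems with uncertain costs and binary recourse, we show that a finite guarantee can be promised in advance if and only if $K\ge\min\{N,\binom{n}{\lfloor n/2\rfloor}\}$.
\end{abstract}

\section{Introduction}\label{sec:intro}

The uncertainty in a decision problem is often described by a list of past observations. In robust optimization, each observation becomes a scenario, and solutions are compared by their worst-case costs over the list. More data thus leads to larger models, and the complexity of robust combinatorial problems depends strongly on the number of scenarios \citep{kasperski2016}. This raises the question of how much must be lost if $N$ scenarios in dimension $n$ are replaced by only $K$. For stochastic optimization, worst-case limits of this kind were studied by \citet{rujeerapaiboon2022}.

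For robust optimization, \citet{chassein2018} showed that averaging groups of scenarios loses at most the size of a group, and \citet{goerigk2019} optimized the guarantee of a single representative scenario. Our starting point is the work of \citet{goerigk2022}. Their main theorem certifies a guarantee for any reduced set by comparing it componentwise with the original set. They show that it is NP-hard to optimize this certificate, and that its optimal value for one-stage problems is at most $\lceil N/K\rceil$. Later work takes the feasible solutions into account \citep{fairbrother2024}, treats distributionally robust problems \citep{aigner2025}, or learns which scenarios to keep \citep{lin2026}.

The bound $\lceil N/K\rceil$ deteriorates as data is added. Bounds that do not depend on $N$ are known at two ends of the range of $K$. For $K=1$, we may pick a most expensive scenario for each coordinate and take their average, which gives the guarantee $n$. For $K=n+1$, a guarantee of $O(\sqrt n)$ follows from work on adjustable robust optimization by \citet{bertsimas2012} and \citet{bental2020}, who dominate an uncertainty set by a scaled simplex. The latter paper also shows that polynomially many points cannot give $n^{1/2-\varepsilon}$ for a budgeted set with superpolynomially many vertices. For symmetric convex bodies and more than $n$ points, related bounds are due to \citet{barvinok2014}. These results say little about small $K$, which is the case of interest in scenario reduction. Averaging groups of the $n+1$ points gives $O(n^{3/2}/K)$, and for $K\le\sqrt n$ this is no better than a single scenario. To our knowledge, the correct dependence on $K$ has not been determined before.

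This paper makes the following contributions. In Section~\ref{sec:onestage}, we prove that the certificate of \citet{goerigk2022} is exact, and we determine its worst-case optimal value in all three parameters, up to constant factors, whenever $K$ is polynomial in $n$. The upper bound is $(2\ln K+7)n/K+5\sqrt n$ for every $N$, and it comes with a combinatorial algorithm. The lower bound shows that the term $n\ln K/K$ is necessary, and that it is already forced by $N=O(n\log K)$ scenarios. In Section~\ref{sec:twostage}, we transfer the upper bound to two-stage problems with uncertain right-hand sides. For uncertain costs and binary recourse, we find the exact number of scenarios from which on a finite guarantee exists. Section~\ref{sec:conclusions} lists open questions, and Appendix~\ref{sec:proofs} contains the lower bound proofs for the one-stage case.

\section{Tight Guarantees for One-Stage Robust Optimization}\label{sec:onestage}

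Let $[n]=\{1,\ldots,n\}$, let $H_m=\sum_{t\in[m]}1/t$ with $H_0=0$, and let $z_+=\max\{z,0\}$. Inequalities between vectors are componentwise. Given scenarios $\cU=\{\pmb c^1,\ldots,\pmb c^N\}\subseteq\mathbb R^n_+$ and feasible solutions $\X\subseteq\mathbb R^n_+$, the one-stage robust problem is
\[ \min_{\pmb x\in\X} h_\cU(\pmb x),\qquad\text{where } h_\cU(\pmb x)=\max_{\pmb c\in\cU}\pmb c^\tr\pmb x. \]
A finite set $\C\subseteq\mathbb R^n_+$ \emph{has guarantee $\alpha\ge1$} for $\cU$ if, for every $\X\subseteq\mathbb R^n_+$, every minimizer of $h_\C$ over $\X$ is an $\alpha$-approximation for $h_\cU$ over $\X$. We write $\alpha^*(n,N,K)$ for the infimum of all $\alpha\ge1$ such that every set of at most $N$ scenarios in $\mathbb R^n_+$ has a reduced set of at most $K$ scenarios with guarantee $\alpha$.

We begin with the known sufficient condition. Let us say that $\C$ \emph{$\alpha$-dominates} $\cU$ if $\C\subseteq\conv(\cU)$ and for each $\pmb c\in\cU$ there is $\hat{\pmb c}\in\conv(\C)$ with $\pmb c\le\alpha\hat{\pmb c}$. In this case,
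\begin{equation}\label{eq:sandwich}
h_\C(\pmb x)\le h_\cU(\pmb x)\le\alpha h_\C(\pmb x)\qquad\forall \pmb x\in\mathbb R^n_+,
\end{equation}
so $\C$ has guarantee $\alpha$. This is the normalized form of the main theorem of \citet[Theorem~2 and Corollary~3]{goerigk2022}, and their model Cont searches for a dominating set with the smallest $\alpha$. The following converse ensures that lower bounds for this model apply to every reduction method that does not know $\X$.

\begin{theorem}\label{th:converse}
If $\C$ has guarantee $\alpha$ for $\cU$, then some set $\C'$ with $|\C'|\le|\C|$ $\alpha$-dominates $\cU$.
\end{theorem}
\begin{proof}
We may assume $\cU\ne\{\pmb0\}$. The choice $\X=\{\pmb x,\pmb y\}$ shows that
\[ h_\C(\pmb x)\le h_\C(\pmb y)\quad\Longrightarrow\quad h_\cU(\pmb x)\le\alpha h_\cU(\pmb y)\qquad\forall\pmb x,\pmb y\in\mathbb R^n_+. \]
With $\pmb y=\pmb0$, we see that $h_\cU$ vanishes wherever $h_\C$ does. In particular, $h_\C$ is not identically zero on $\mathbb R^n_+$. Let $b=\inf\{h_\cU(\pmb y):\pmb y\ge\pmb0,\ h_\C(\pmb y)=1\}$. The implication and homogeneity give $bh_\C\le h_\cU\le\alpha bh_\C$ on $\mathbb R^n_+$.

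By the minimax theorem, a vector $\pmb v$ and a finite set $\mathcal W$ satisfy $\pmb v^\tr\pmb x\le h_{\mathcal W}(\pmb x)$ for all $\pmb x\ge\pmb0$ if and only if $\pmb v\le\pmb w$ for some $\pmb w\in\conv(\mathcal W)$. For each $\hat{\pmb c}\in\C$, we can therefore choose a point of $\conv(\cU)$ that is at least $b\hat{\pmb c}$. The set $\C'$ of these points satisfies $h_\cU\le\alpha h_{\C'}$, and a second use of the same fact proves the claim.
\end{proof}

We can now state the main result.

\begin{theorem}\label{th:main}
Let $n,N,K$ be positive integers.
\begin{enumerate}
\item[(a)] Every set of $N$ scenarios in $\mathbb R^n_+$ is $\alpha$-dominated by at most $K$ scenarios, where
\[ \alpha=\min\left\{\left\lceil\frac NK\right\rceil,\ (2\ln K+7)\frac nK+5\sqrt n\right\}. \]
For $\varepsilon\in(0,1]$, at most $K$ scenarios that $(1+\varepsilon)\alpha$-dominate the set can be computed with $O(\varepsilon^{-1}Nn^2\log^2(2n))$ arithmetic operations.
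\item[(b)] There is an absolute constant $\gamma>0$ such that, for every integer $d\ge1$ with $K\le n^d$,
\[ \alpha^*(n,N,K)\ge\gamma\cdot\min\left\{\frac NK,\ \frac{n\ln(2K)}K+\frac{\sqrt n}{d}\right\}. \]
\end{enumerate}
For fixed $d$ and $K\le n^d$, it follows that $\alpha^*(n,N,K)=\Theta(\min\{\lceil N/K\rceil,\ n\ln(2K)/K+\sqrt n\})$.
\end{theorem}

The construction for part~(a) assigns each coordinate to a scenario that is responsible for it. A coordinate should be assigned to a scenario in which it is expensive. It should also share this scenario with many other coordinates, because the scenario can then be given a large weight in a convex combination. We balance these two aims with a multiplicative version of the potential of \citet{rosenthal1973}, which is familiar from fair cost sharing \citep{anshelevich2008}.

Coordinates that are zero in all scenarios can be deleted, so we assume that there are none. An \emph{assignment} is a map $\sigma:[n]\to[N]$ with $c^{\sigma(j)}_j>0$ for all $j\in[n]$. Given a cap $q\in[n]$, we set
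\[ n_i=|\sigma^{-1}(i)|,\qquad f(t)=\min\{t,q\},\qquad F(s)=\prod_{t\in[s]}f(t),\qquad w_j=f(n_{\sigma(j)})\,c^{\sigma(j)}_j, \]
where $F(0)=1$. The cap will keep the weights small enough to be distributed evenly over the reduced scenarios.

\begin{lemma}\label{lem:assign}
For every $q\in[n]$ and $\eta\ge1$, there is an assignment with the following property. Let $\pmb c\in\cU$, and let $\rho_1\ge\ldots\ge\rho_n$ be the ratios $c_j/w_j$ in sorted order. Then, for all $s\in[n]$,
\begin{equation}\label{eq:ratios}
\rho_s\le\eta F(s)^{-1/s}\qquad\text{and}\qquad\sum_{t\in[s]}\rho_t\le\eta\sum_{t\in[s]}\frac1{f(t)}.
\end{equation}
For $\eta=1+\varepsilon$ with $\varepsilon\in(0,1]$, it can be found with $O(\varepsilon^{-1}Nn^2\log^2(2n))$ arithmetic operations.
\end{lemma}
\begin{proof}
Define the potential
\[ \Phi(\sigma)=\prod_{j\in[n]}c^{\sigma(j)}_j\cdot\prod_{i\in[N]}F(n_i). \]
Let $\sigma'$ arise from $\sigma$ by assigning all coordinates of a nonempty set $S$ to a scenario $i$ that is positive on $S$. We carry out this move in two phases. First, we remove the coordinates of $S$ from their scenarios one at a time. The numbers $n_1,\ldots,n_N$ only decrease in this phase, so the removal of $j$ divides the potential by at most $w_j$, where $\pmb w$ refers to $\sigma$. Second, we add the coordinates to scenario $i$ one at a time. If $j$ is the $t$th coordinate to be added, the potential is multiplied by at least $f(t)c^i_j$. Hence,
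\begin{equation}\label{eq:move}
\frac{\Phi(\sigma')}{\Phi(\sigma)}\ge F(|S|)\prod_{j\in S}\frac{c^i_j}{w_j}.
\end{equation}

We start with an assignment in which $c^{\sigma(j)}_j=\max_{i\in[N]}c^i_j$ for all $j$. While there are $i$ and $S$ for which the right-hand side of \eqref{eq:move} exceeds $\eta^{|S|}$, we make the corresponding move. The potential increases strictly, so the process terminates. As $1\le\prod_iF(n_i)\le n!$ for every assignment, the potential can grow by a factor of at most $n!$ in total. For $\eta>1$, there are thus at most $\ln(n!)/\ln\eta$ moves. For given $i$ and $|S|$, it is enough to test the set of coordinates with the largest ratios. A move is therefore found by sorting $N$ lists of length $n$, which gives the stated running time.

At termination, every $\pmb c\in\cU$ satisfies
\begin{equation}\label{eq:logmaj}
\prod_{t\in[s]}\rho_t\le\prod_{t\in[s]}b_t\qquad\forall s\in[n],\qquad\text{where } b_t=\eta/f(t).
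\end{equation}
The left-hand side is at least $\rho_s^s$, which proves the first inequality in \eqref{eq:ratios}. The second is the classical step from products to sums \citep{weyl1949}, which we include for completeness. It suffices to consider $s$ with $\rho_s>0$. The partial sums $P_r=\sum_{t\in[r]}\ln(b_t/\rho_t)$ are nonnegative by \eqref{eq:logmaj}. Using $z-1\ge\ln z$ and summation by parts, we get
\[ \sum_{t\in[s]}(b_t-\rho_t)\ge\sum_{t\in[s]}\rho_t\ln\frac{b_t}{\rho_t}=\rho_sP_s+\sum_{t\in[s-1]}(\rho_t-\rho_{t+1})P_t\ge0. \qedhere \]
\end{proof}

Like \citet{bertsimas2012} and \citet{bental2020}, we use one central scenario to cover all but a few coordinates of any given $\pmb c\in\cU$. Their constructions reserve one further scenario per coordinate. Lemma~\ref{lem:assign} allows us to use only $K-1$ instead.

\begin{proof}[Proof of Theorem~\ref{th:main}(a)]
The bound $\lceil N/K\rceil$ is that of \citet[Corollary~7]{goerigk2022}. It is obtained by splitting $\cU$ into at most $K$ groups of at most this size and averaging each group. For the second bound, we may assume $K<N$. We take $\eta=1$ for the existence statement and $\eta=1+\varepsilon$ for the algorithm.

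We first construct the central scenario. Apply Lemma~\ref{lem:assign} with cap $n$, denote the resulting quantities by $n_i'$ and $w_j'$, and set
\[ \hat{\pmb c}^K=\frac1n\sum_{i\in[N]}n_i'\pmb c^i\in\conv(\cU). \]
Then $w_j'\le n\hat c^K_j$ for all $j$. For this cap, we have $F(s)=s!\ge(s/e)^s$. By the first inequality in \eqref{eq:ratios}, for each $\pmb c\in\cU$ and $s\in[n]$ there is a set $J$ of $s-1$ coordinates such that
\begin{equation}\label{eq:center}
c_j\le\frac{\eta en}{s}\,\hat c^K_j\qquad\forall j\notin J.
\end{equation}
For $K=1$, the choice $s=1$ completes the proof. So let $K\ge2$.

Apply Lemma~\ref{lem:assign} again, now with cap $q=\lceil n/(K-1)\rceil$. We view each scenario $i$ with $n_i>0$ as an item of size $f(n_i)\le q$. The sizes add up to at most $n$. We distribute the items over groups $G_1,\ldots,G_{K-1}$, always using a group with the smallest current load. That load is at most $n/(K-1)\le q$, so each final load $L_k$ is at most $2q$. For every nonempty group, set
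\[ \hat{\pmb c}^k=\frac1{L_k}\sum_{i\in G_k}f(n_i)\pmb c^i\in\conv(\cU). \]
Let $\C$ consist of these scenarios and $\hat{\pmb c}^K$. If $k(j)$ is the index of the group that contains $\sigma(j)$, then $w_j\le2q\,\hat c^{k(j)}_j$.

Now fix $\pmb c\in\cU$, set $s=\min\{K,\lceil\sqrt n\rceil\}$, and choose $J$ as in \eqref{eq:center}. As all vectors are nonnegative,
\[ \pmb c\le\frac{\eta en}{s}\,\hat{\pmb c}^K+2q\sum_{j\in J}\frac{c_j}{w_j}\,\hat{\pmb c}^{k(j)}. \]
It remains to bound the sum $\Lambda$ of the coefficients on the right-hand side. We have
\begin{align}
\Lambda/\eta&\le\frac{en}s+2\sum_{t\in[s-1]}\frac q{\min\{t,q\}}\label{eq:l1}\\
&\le\frac{en}s+2(s-1)+2(q-1)H_{s-1}\label{eq:l2}\\
&\le\frac{en}K+(e+2)\sqrt n+\frac{2n}{K-1}H_{K-1}\label{eq:l3}\\
&\le(2\ln K+4+e)\frac nK+(e+2)\sqrt n.\label{eq:l4}
\end{align}
Estimate~\eqref{eq:l1} is the second inequality in \eqref{eq:ratios}. For \eqref{eq:l2}, we use $q/\min\{t,q\}\le1+(q-1)/t$. Estimate~\eqref{eq:l3} follows from the choice of $s$ and from $q-1\le n/(K-1)$. Finally, \eqref{eq:l4} holds because $\frac K{K-1}H_{K-1}\le H_{K-1}+1\le\ln K+2$. Since $e<3$, the claimed bound follows. The running time is dominated by the two applications of Lemma~\ref{lem:assign}.
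\end{proof}

The harmonic sum in \eqref{eq:l2} reflects a real obstruction. To prove part~(b), we divide the coordinates into levels $\ell=1,\ldots,m$ of size about $n/(\ell H_m)$, and let each scenario pick one random coordinate from every level. We test solutions that have the value $1/\ell$ on level $\ell$. To represent a coordinate of level $\ell$ well, a reduced scenario must in essence put a weight of order $\ell K/n$ on a single original scenario. The total weight of $K$ convex combinations only suffices for a small fraction of the coordinates. The remaining ones yield a solution whose true costs are of order $H_m$, while its costs in the reduced problem are $O(K/n)$. This works for $m$ as large as a fixed power of $K$. The full proof is given in Appendix~\ref{sec:proofs}.

Theorem~\ref{th:main} shows that arbitrary balanced grouping is worst-case optimal, up to constants, until $N$ reaches the order of $n\log(2K)+K\sqrt n$. For polynomially bounded $K$, further data does not change the order of the best guarantee. We can also solve for the number of scenarios.

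\begin{corollary}\label{cor:size}
Let $10\sqrt n\le\alpha\le n/2$. The smallest $K$ such that every finite $\cU\subseteq\mathbb R^n_+$ has a reduced set of at most $K$ scenarios with guarantee $\alpha$ is $\Theta((n/\alpha)\log(n/\alpha))$. For $\alpha=10\sqrt n$, it is $\Theta(\sqrt n\log n)$.
\end{corollary}
\begin{proof}
Let $r=n/\alpha\ge2$. By part~(a), it suffices that $K\ge r(4\ln K+14)$, which holds for some $K=O(r\log r)$. Conversely, suppose that some $K\le n$ suffices, and let $N$ be large. Lemma~\ref{lem:unit} in the appendix gives $K\ge r$, and part~(b) with $d=1$ gives $K\ge\gamma r\ln(2K)\ge\gamma r\ln(2r)$. If $K>n$, the bound $K\ge r\ln r$ is immediate from $r\le\sqrt n$.
\end{proof}

Both layers of convex combinations in Cont are needed for these bounds. \citet{goerigk2022} also consider the model IP-$\lambda$, which requires $\C\subseteq\cU$. On the $n$ unit vectors, it has no finite guarantee for $K<n$. Their clustering model IP-$\mu$ requires each scenario to be dominated by a single member of $\alpha\C$. Let $s=\lceil\log_2(2K)\rceil\le n$, and let $\cU$ consist of all binary vectors with $s$ ones. For $\hat{\pmb c}\in\conv(\cU)$, at most $\alpha s$ entries of $\alpha\hat{\pmb c}$ are at least one, so this vector dominates at most a fraction $(\alpha s/n)^s$ of $\cU$. Hence $K(\alpha s/n)^s\ge1$, which gives $\alpha\ge n/(2s)$. The clustering model can thus certify only $\Omega(n/\log K)$ in the worst case, whereas Cont reaches $O(n\log K/K+\sqrt n)$.

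\section{Tight Guarantees for Two-Stage Robust Optimization}\label{sec:twostage}

In a two-stage problem, some decisions are postponed until the scenario is known. We first treat uncertain right-hand sides with continuous recourse, that is,
\[ z(\cU)=\min_{\pmb x\ge\pmb0}\ \max_{\pmb c\in\cU}\ \min\{\pmb C^\tr\pmb x+\pmb d^\tr\pmb y: A\pmb x+B\pmb y\ge\pmb c,\ \pmb y\ge\pmb0\}, \]
where $\cU\subseteq\mathbb R^n_+$ is finite, $\pmb C,\pmb d\ge\pmb0$, and the problem is feasible. The scaling argument of \citet{bental2020} turns Theorem~\ref{th:main} into a guarantee for this setting.

\begin{corollary}\label{cor:rhs}
Let $\alpha$ be as in Theorem~\ref{th:main}(a). There is a set $\C$ of at most $K$ scenarios, depending only on $\cU$, with the following property. If $\hat{\pmb x}$ is an optimal first-stage solution for $\C$, then $\alpha\hat{\pmb x}$ is feasible for $\cU$ and has worst-case costs at most $\alpha z(\cU)$. In particular, $O(\sqrt n\log n)$ copies of the recourse variables suffice for an $O(\sqrt n)$-approximation.
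\end{corollary}
\begin{proof}
Let $\C$ $\alpha$-dominate $\cU$. Convex combinations of recourse decisions for $\cU$ are feasible for the corresponding points of $\conv(\cU)$, so $z(\C)\le z(\cU)$. Let $\pmb y^k$ be an optimal recourse for $\hat{\pmb x}$ and $\hat{\pmb c}^k\in\C$. For $\pmb c\in\cU$, choose convex weights $\mu_k$ with $\pmb c\le\alpha\sum_k\mu_k\hat{\pmb c}^k$. Then $\alpha\sum_k\mu_k\pmb y^k$ is a feasible recourse for $\alpha\hat{\pmb x}$ and $\pmb c$, with total costs at most $\alpha z(\C)$.
\end{proof}

The situation is different for uncertain costs. Let $\X\subseteq\mathbb R^{n_x}_+\times\{0,1\}^n$, let $\X(\pmb x)=\{\pmb y:(\pmb x,\pmb y)\in\X\}$, and let $\X'=\{\pmb x:\X(\pmb x)\ne\emptyset\}$. For $\pmb C\ge\pmb0$, consider
\[ \min_{\pmb x\in\X'}\ \max_{\pmb c\in\cU}\ \min_{\pmb y\in\X(\pmb x)}\ \pmb C^\tr\pmb x+\pmb c^\tr\pmb y. \]
A reduced set has guarantee $\alpha$ in this setting if, for all $n_x$, $\X$ and $\pmb C$, each of its optimal first-stage solutions is an $\alpha$-approximation for $\cU$. Theorem~9 of \citet{goerigk2022} certifies the guarantee $\alpha\beta$, for $\alpha,\beta\ge1$, if every scenario of $\cU$ is dominated by a member of $\alpha\C$ and every scenario of $\C$ by a member of $\beta\cU$. This certificate cannot be bounded in advance for any $K<N$, not even for $n=2$: for the scenarios $(M^i,M^{-i})^\tr$, $i\in[N]$, two of them must share a representative, which forces $\alpha\beta\ge M$. The true guarantee behaves differently and has an exact threshold.

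\begin{theorem}\label{th:twostage}
Let $W=\binom n{\lfloor n/2\rfloor}$, and consider two-stage problems with uncertain costs and binary recourse.
\begin{enumerate}
\item[(a)] Every finite $\cU\subseteq\mathbb R^n_+$ has a reduced set of at most $W$ scenarios with guarantee $n^2$.
\item[(b)] If $K<\min\{N,W\}$, there is a set $\cU$ of at most $N$ scenarios for which no set of at most $K$ scenarios has a finite guarantee.
\end{enumerate}
\end{theorem}
\begin{proof}
For nonempty $S\subseteq[n]$, let $g_\cU(S)=\max_{\pmb c\in\cU}\min_{j\in S}c_j$. This value does not increase when $S$ grows.

(a) The subsets of $[n]$ can be partitioned into $W$ chains \citep{debruijn1951}. By extending these, we obtain $W$ chains of the form $S_1\subset\ldots\subset S_n$ with $|S_t|=t$ that together contain every nonempty subset. For each chain, define a scenario by $\hat c_j=g_\cU(S_t)$, where $t$ is the first index with $j\in S_t$. Let $\C$ be the set of these scenarios. If $S$ is nonempty and $t$ is the first index with $S\subseteq S_t$, then $\min_{j\in S}\hat c_j=g_\cU(S_t)\le g_\cU(S)$, with equality if $S$ belongs to the chain. Hence $g_\C=g_\cU$.

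Fix $\pmb x\in\X'$. If $\pmb0\in\X(\pmb x)$, then the recourse costs are zero for both sets. Otherwise, let $\mathcal B$ be the family of sets that meet the support of every $\pmb y\in\X(\pmb x)$. For every $\pmb c$, we have the bottleneck duality of \citet{edmonds1970},
\[ \min_{\pmb y\in\X(\pmb x)}\ \max_{j:\,y_j=1}c_j=\max_{S\in\mathcal B}\ \min_{j\in S}c_j. \]
Here ``$\ge$'' is immediate, and equality is attained by the set of all $j$ for which $c_j$ is at least the left-hand side. The sum $\pmb c^\tr\pmb y$ lies between its largest term and $n$ times this term. Thus, with $b=\max_{S\in\mathcal B}g_\cU(S)=\max_{S\in\mathcal B}g_\C(S)$, the worst-case recourse costs for $\cU$ and for $\C$ both lie in $[b,nb]$. Since $\pmb C^\tr\pmb x\ge0$, each of the two objective functions is at most $n$ times the other. This gives the guarantee $n^2$.

(b) Let $\cU$ consist of the incidence vectors of $K+1$ distinct sets of size $\lceil n/2\rceil$, and suppose that $\C$ has a finite guarantee. For nonempty $S$ and $\delta>0$, consider the problem in which we either pay $\delta$ in the first stage or must buy exactly one item of $S$ in the second stage. The two options have objective values $\delta$ and $g_\cU(S)$. If $g_\C(S)=0<g_\cU(S)$, the reduced problem prefers to wait, and the ratio $g_\cU(S)/\delta$ is unbounded as $\delta\to0$. If $g_\cU(S)=0<g_\C(S)$, it prefers to pay any $\delta<g_\C(S)$, although the optimal value is zero. So $S$ lies in the support of a member of $\cU$ if and only if it lies in the support of a member of $\C$. The maximal sets with this property are the $K+1$ chosen sets. Each of them must therefore be the support of a member of $\C$, and $|\C|\ge K+1$.
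\end{proof}

\section{Conclusions}\label{sec:conclusions}

We have determined how much must be lost when the scenarios of a one-stage robust problem are reduced without knowledge of the feasible solutions. The guarantee $\lceil N/K\rceil$ can be replaced by the smaller of this value and $O(n\log(2K)/K+\sqrt n)$, and no method can do better by more than a constant factor as long as $K$ is polynomial in $n$. Although the best reduction for a given instance is NP-hard to find, a local search reaches the best worst-case order. Its output can also serve as a starting point for the alternating heuristic of \citet{goerigk2022}, whose iterations do not worsen the guarantee. For two-stage problems with uncertain costs, a finite a-priori guarantee exists under binary recourse, but it needs exponentially many scenarios.

Some questions remain. The constant $\gamma$ in our proof is small, and the leading constant of the term $n\ln K/K$ is open. Our bounds do not match when $K$ is superpolynomial in $n$. The lower bounds allow arbitrary sets $\X\subseteq\mathbb R^n_+$, so better guarantees may hold for particular problem classes. In Theorem~\ref{th:twostage}, the threshold is exact, but we do not know whether the factor $n^2$ is needed. Finally, we have not tested the local search computationally.

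\appendix
\section{Lower Bound Proofs}\label{sec:proofs}

By Theorem~\ref{th:converse}, it suffices to consider sets $\C$ that $\alpha$-dominate $\cU$. Allowing repetitions, we write their members as $\hat{\pmb c}^k=\sum_i\lambda_{ki}\pmb c^i$ for $k\in[K]$, with $\lambda_{ki}\ge0$ and $\sum_i\lambda_{ki}=1$. For any vectors $\pmb x^i\ge\pmb0$, inequality~\eqref{eq:sandwich} gives
\begin{equation}\label{eq:test}
\sum_i(\pmb c^i)^\tr\pmb x^i\le\alpha\sum_ih_\C(\pmb x^i).
\end{equation}
An instance may use fewer than $N$ scenarios, and it may use fewer than $n$ coordinates, since we can pad with zeros. We start with two simple constructions.

\begin{lemma}\label{lem:unit}
We have $\alpha^*(n,N,K)\ge\min\{n,N\}/K$.
\end{lemma}
\begin{proof}
Take $\min\{n,N\}$ unit vectors as scenarios, and let $\pmb x^i=\pmb c^i$. Then $\sum_ih_\C(\pmb x^i)\le\sum_i\sum_k\lambda_{ki}=K$, and \eqref{eq:test} proves the claim.
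\end{proof}

The second construction is the family of polynomial graphs that \citet{kautz1964} used for superimposed codes.

\begin{lemma}\label{lem:poly}
If $K\le n^d$, then $\alpha^*(n,N,K)\ge\frac1{16}\min\{N/K,\sqrt n/d\}$.
\end{lemma}
\begin{proof}
As $\alpha^*\ge1$, we may assume $\sqrt n>16d$. By Bertrand's postulate, there is a prime $p$ with $\sqrt n/2<p\le\sqrt n$. Let $t=4d$, so that $t<p$. From $n<4p^2\le p^4$, we get $K\le p^t$. We can thus choose $N'=\min\{N,pK\}$ distinct polynomials of degree at most $t$ over $\mathbb F_p$. Let $\pmb c^i=\pmb x^i$ be the incidence vectors of their graphs in $\mathbb F_p^2$. Each graph has $p$ points, and two graphs share at most $t$ points. Hence $(\hat{\pmb c}^k)^\tr\pmb x^i\le t+p\lambda_{ki}$, and so $\sum_ih_\C(\pmb x^i)\le N't+pK$. By \eqref{eq:test},
\[ \alpha\ge\frac{pN'}{N't+pK}\ge\frac12\min\left\{\frac pt,\frac{N'}K\right\}=\frac12\min\left\{\frac pt,\frac NK\right\}. \]
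The claim follows from $p/t\ge\sqrt n/(8d)$.
\end{proof}

We now turn to the logarithmic factor. Fix an integer $m\ge1$, write $H=H_m$, and assume $n\ge mH$. Choose disjoint levels $V_1,\ldots,V_m\subseteq[n]$ of sizes
\[ \nu_\ell=\left\lfloor\frac n{\ell H}\right\rfloor\ge\frac n{2\ell H}. \]
This is possible because $\sum_\ell\nu_\ell\le n$. Let $V$ be the union of the levels, and let $\ell(j)$ be the level of $j\in V$. Set $N=\lceil nH\rceil$, so that $n\le N\le2nH$. For sets $S_1,\ldots,S_N\subseteq V$, let $\deg(j)$ be the number of indices $i$ with $j\in S_i$.

\begin{lemma}\label{lem:random}
There are sets $S_1,\ldots,S_N$, each consisting of one coordinate from every level, such that
\begin{align}
&\sum_{i\in[N]}(|S_i\cap J|-1)_+\le2|J|\qquad\text{for all } J\subseteq V\text{ with }|J|\le\frac n{1920\,m^4H^6},\label{eq:sparse}\\
&\sum_{j\in V}\left(\frac{\deg(j)}{\ell(j)}\right)^2\le\frac{8N^2H^2}n.\label{eq:degrees}
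\end{align}
\end{lemma}
\begin{proof}
For each $i$ and $\ell$, choose the element of $S_i\cap V_\ell$ uniformly and independently. Write $\nu=\nu_m$ for the smallest level size, and set
\[ D=\frac N\nu\ge1,\qquad u_0=\frac{\nu^4}{30nN^2}\ge\frac n{1920\,m^4H^6}. \]
Fix a set $J$ of size $u$ with $1\le u\le u_0$. Let $\mu=u/\nu$ and $z=1/(D\mu)$. We have $z\ge1$, because $D\mu=Nu/\nu^2\le\nu^2/(30nN)\le1$. The variable $X_i=|S_i\cap J|$ is a sum of independent indicators, and its mean is at most $\mu$. Therefore $\Pr(X_i\ge t)\le\mu^t/t!$, and
\[ \mathbb E\,z^{(X_i-1)_+}\le1+\sum_{t\ge2}z^{t-1}\frac{\mu^t}{t!}=1+\mu\sum_{t\ge2}\frac{D^{1-t}}{t!}\le1+\frac\mu D=1+\frac uN. \]
The $X_i$ are independent. By Markov's inequality, $J$ violates \eqref{eq:sparse} with probability at most $e^uz^{-2u}=(eN^2u^2/\nu^4)^u$. There are at most $(en/u)^u$ sets of size $u$. Hence \eqref{eq:sparse} fails with probability at most
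\[ \sum_{1\le u\le u_0}\left(\frac{e^2nN^2u}{\nu^4}\right)^u\le\sum_{u\ge1}4^{-u}=\frac13. \]

For $j\in V_\ell$, the degree is binomial with mean $N/\nu_\ell\ge1$, so its second moment is at most $2N^2/\nu_\ell^2$. The left-hand side of \eqref{eq:degrees} thus has expectation at most
\[ \sum_{\ell\in[m]}\frac{2N^2}{\nu_\ell\,\ell^2}\le\sum_{\ell\in[m]}\frac{4N^2H}{n\ell}=\frac{4N^2H^2}n. \]
So \eqref{eq:degrees} fails with probability at most $1/2$, and both properties hold with positive probability.
\end{proof}

\begin{theorem}\label{th:harmonic}
If $n\ge mH_m$ and $K\ge10m^{12}$, then $\alpha^*(n,\lceil nH_m\rceil,K)\ge nH_m/(772K)$.
\end{theorem}
\begin{proof}
Let $\pmb c^i$ be the incidence vector of the set $S_i$ from Lemma~\ref{lem:random}, and let $\C$ $\alpha$-dominate these scenarios. Every original scenario has one entry per level, so for all $k\in[K]$,
\begin{equation}\label{eq:mass}
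\sum_{j\in V}\hat c^k_j=m\qquad\text{and}\qquad\sum_{j\in V}\frac{\hat c^k_j}{\ell(j)}=H.
\end{equation}
Set $M=192K/n$ and $J_k=\{j\in V:\hat c^k_j>M/H\}$. By \eqref{eq:mass} and $K\ge10m^{12}\ge10m^5H^7$,
\[ |J_k|\le\frac{mHn}{192K}\le\frac n{1920\,m^4H^6}. \]
Property~\eqref{eq:sparse} therefore applies to all subsets of $J_k$.

\emph{Step 1: charging incidences.} Fix $k$, and consider the pairs $(i,j)$ with $j\in S_i\cap J_k$. We claim that each pair can be charged either to its scenario $i$ or to its coordinate $j$, such that every scenario is charged at most once and every coordinate at most twice. Give each scenario one slot and each coordinate two slots. If a set $E$ of pairs involves the scenarios $I$ and the coordinates $J$, then \eqref{eq:sparse} yields
\[ |E|\le\sum_{i\in I}|S_i\cap J|\le|I|+2|J|. \]
The right-hand side is the number of slots available to $E$, so the claim follows from Hall's theorem. We fix such a charging for each $k$.

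\emph{Step 2: few coordinates are well represented.} Let
\[ T_k=\{j\in V:\hat c^k_j>\ell(j)M\}\subseteq J_k. \]
For $j\in J_k$, split $\hat c^k_j=\sum_{i:j\in S_i}\lambda_{ki}$ into $a_j+b_j$, where $a_j$ collects the pairs charged to their scenario and $b_j$ those charged to $j$. Then $\sum_ja_j\le1$, so at most $2/M$ coordinates have $a_j>M/2$. Every other $j\in T_k$ has $b_j>\ell(j)M/2$. As $b_j$ has at most two terms, there is $i$ with $j\in S_i$ and $\ell(j)<4\lambda_{ki}/M$. Since $S_i$ has only one coordinate per level, a given $i$ accounts for at most $4\lambda_{ki}/M$ such coordinates. Summing over $i$, we obtain $|T_k|\le6/M$. The union $T=\bigcup_kT_k$ thus satisfies $|T|\le6K/M=n/32$.

\emph{Step 3: test solutions.} For $i\in[N]$, let $x^i_j=1/\ell(j)$ if $j\in S_i\setminus T$, and let $x^i_j=0$ otherwise. By the Cauchy--Schwarz inequality and \eqref{eq:degrees},
\begin{equation}\label{eq:true}
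\sum_{i\in[N]}(\pmb c^i)^\tr\pmb x^i=NH-\sum_{j\in T}\frac{\deg(j)}{\ell(j)}\ge NH-\sqrt{\frac n{32}\cdot\frac{8N^2H^2}n}=\frac{NH}2.
\end{equation}
Next, we bound $(\hat{\pmb c}^k)^\tr\pmb x^i=\sum_{j\in S_i\setminus T}\hat c^k_j/\ell(j)$ by distinguishing three kinds of coordinates.
\begin{itemize}
\item The coordinates outside $J_k$ contribute at most $(M/H)\sum_{\ell\in[m]}1/\ell=M$ in total.
\item There is at most one $j$ for which $(i,j)$ is charged to $i$. If it occurs in the sum, then $j\notin T_k$, so it contributes at most $M$.
\item Let $r_{ki}$ be the contribution of all $j$ for which $(i,j)$ is charged to $j$. Each coordinate is charged at most twice, so \eqref{eq:mass} gives $\sum_{i\in[N]}r_{ki}\le2H$.
\end{itemize}
It follows that $h_\C(\pmb x^i)\le2M+\sum_{k\in[K]}r_{ki}$. Using $H\le N/n$, we conclude that
\begin{equation}\label{eq:reduced}
\sum_{i\in[N]}h_\C(\pmb x^i)\le2MN+2KH\le\frac{386KN}n.
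\end{equation}
Inserting \eqref{eq:true} and \eqref{eq:reduced} into \eqref{eq:test} gives $\alpha\ge nH/(772K)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}(b)]
Let $n,N,K$ be arbitrary, and set $\gamma_1=1/(15\cdot772)$. We first show that
\begin{equation}\label{eq:first}
\alpha^*(n,N,K)\ge\gamma_1\,\frac{\min\{N,\ n\ln(2K)\}}K.
\end{equation}
If $K>n^2$, then $n\ln(2K)/K\le\ln(2K)/\sqrt K\le\sqrt2$, and \eqref{eq:first} follows from $\alpha^*\ge1$. If $K<10$ or $N<n$, then $\min\{N,n\ln(2K)\}\le3\min\{N,n\}$, and Lemma~\ref{lem:unit} applies.

In the remaining case, we have $10\le K\le n^2$ and $N\ge n$. Let
\[ y=\min\{(K/10)^{1/12},\ e^{N/n-1}\}\ge1\qquad\text{and}\qquad m=\lfloor y\rfloor. \]
Then $K\ge10m^{12}$ and $mH_m\le m^2\le K^{1/6}\le n$. Moreover, $H_m\le1+\ln m\le N/n$, so $\lceil nH_m\rceil\le N$. Theorem~\ref{th:harmonic} gives $\alpha^*(n,N,K)\ge nH_m/(772K)$. Note that $H_m\ge\max\{1,\ln y\}$. If the first term attains the minimum in $y$, then $\ln(2K)=12\ln y+\ln20\le15H_m$. Otherwise, $N/n=1+\ln y\le2H_m$. In both cases, \eqref{eq:first} follows.

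Finally, let $K\le n^d$. For nonnegative numbers, the larger of $\min\{a,b\}$ and $\min\{a,c\}$ is at least $\frac12\min\{a,b+c\}$. Combining \eqref{eq:first} with Lemma~\ref{lem:poly} therefore proves the claim with $\gamma=\gamma_1/2$.
\end{proof}

\end{document}
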